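# Beyond the Tangent Test: Exact Identifiability and Orientation Effects in Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

For which losses do the spectrum and gradient alignment of a candidate update determine the benefit of replacing it by its polar factor? A recent theorem shows that they fail to do so when one projection of the Hessian is nonzero. We give a necessary and sufficient condition for every quadratic loss, spectrum, and gradient. With at least three distinct singular values and nonextremal alignment, the advantage is determined exactly when the compressed Hessian is isotropic up to an explicit correction of rank at most three. At rank $r$, this raises the codimension of the exceptional set from below $r^2/2$ to its exact value, asymptotic to $r^4/8$. For distinct singular values, regular alignment, and $r\ge4$, four derivatives detect every nonexceptional Hessian, and three do not. Under quantitative nondegeneracy conditions, orientation changes the advantage by order $\eta^2r$ at step size $\eta$, the largest possible order. These variations produce opposite update preferences around every crossover step.

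## 1 Introduction

Muon replaces a momentum matrix by an approximation of its polar factor (Jordan et al., 2024). Anonymous (2026) compares the ideal polar update with an equal-length update that keeps the candidate's spectrum. That work rotates the candidate while fixing its spectrum, polar factor, and gradient alignment. Its Theorem 1 gives a $2\times2$ preference reversal. Its main result, Theorem 2, shows that the advantage has a nonzero derivative along some such rotation when the alignment constraint is regular and a projected curvature $F_T$ is nonzero.

This tangent test uses one Hessian–vector product. It is silent when the candidate is a Newton step, whatever the Hessian, and it does not apply at degenerate alignments. It also leaves open how large the effect becomes over a finite rotation. We therefore ask: *exactly when do spectrum and alignment determine the advantage, and how much do they leave undetermined?*

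The answer has three parts.

- **An exact criterion.** We classify the Hessians with constant advantage for all ranks, multiplicities, and gradients. Local and global constancy coincide outside two explicit families (Section 3).
- **A sharp local test.** For distinct singular values, regular alignment, and $r\ge4$, every nonconstant advantage is visible by order four. Neither the order nor the rank threshold can be lowered (Section 4).
- **An effect of leading order.** Under quantitative hypotheses, rotations of any fixed relative size change the advantage by order $\eta^2r$, even when $F_T=0$. Preferences then differ over a constant-factor range of steps at a crossover (Section 5).

## 2 Related work

**Muon and curvature.** Davis & Drusvyatskiy (2025) compare descent guarantees for spectral and Euclidean steps. Gonon et al. (2026) and Shulgin et al. (2026) analyze polar updates on quadratics, and the latter give an exact line-search comparison under one-sided curvature. Wang et al. (2026) attribute Muon's gain over Adam to a smaller curvature cost. We instead classify when such a comparison is independent of orientation. The rotation family, the identifiability question, and the scalar alignment correction in Appendix C come from Anonymous (2026).

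**Isospectral manifolds.** Symmetric matrices with a fixed spectrum form a flag manifold (Lim & Ye, 2024). Brockett (1991) studies the critical points of linear functions on it, and Friedman & Hoşten (2025) give its prime ideal for generic eigenvalues. Our problem concerns the quadrics that vanish on a small real piece of an arbitrary hyperplane section.

**Algebraic tools.** We use unique factorization on simply connected groups (Fossum & Iversen, 1973; Popov, 1974). The degree functions in Appendix A are a form of the highest-weight filtration of Popov (1987). The representation theory is classical (Fulton & Harris, 1991).

## 3 Only special curvature hides orientation

We first reduce the comparison to a quadratic form on a level set, and then determine when this form is constant.

### 3.1 The comparison at fixed alignment

Let $L$ have gradient $G$ and Hessian $H$ at $W$. Inner products are Frobenius, $\|\cdot\|_*$ is the nuclear norm, and $\operatorname{sym}(Z)=(Z+Z^\top)/2$. For a rank-$r$ candidate $M=U\Sigma V^\top$, set
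$$P=UV^\top,\qquad D=\sqrt r\,\Sigma/\|\Sigma\|_F=\operatorname{diag}(d_i),\qquad C=UDV^\top .$$
Let $\mathrm{Sym}$ be the space of symmetric $r\times r$ matrices, of dimension $N=r(r+1)/2$. The comparators with the same spectrum and polar factor as $C$ are $UXV^\top$, with $X$ in the fiber $\mathcal O=\{RDR^\top:R\in SO(r)\}$. Define
$$E=\operatorname{sym}(U^\top GV),\qquad \tau(X)=\frac{\operatorname{tr}X}{\operatorname{tr}D},\qquad \ell(X)=\langle E,X\rangle-\langle E,D\rangle\tau(X).$$
The comparators that also share the alignment $\langle G,C\rangle$ form the level set
$$\mathcal L=\{X\in\mathcal O:\ell(X)=0\}.$$

Curvature enters through the compressed Hessian and its quadratic form,
$$\mathcal HX=\operatorname{sym}\big(U^\top H[UXV^\top]V\big),\qquad Q(X)=\langle X,\mathcal HX\rangle .$$
Every quadratic form on $\mathrm{Sym}$ arises this way. The advantage of the polar update is $\mathcal A(X,\eta)=L(W-\eta UXV^\top)-L(W-\eta P)$. For a quadratic loss and $X\in\mathcal L$,
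$$\mathcal A(X,\eta)=\eta a+\tfrac12\eta^2\big(Q(X)-Q(I)\big),\qquad a=\langle E,I-D\rangle. \tag{1}$$
Thus spectrum and alignment determine the advantage exactly when $Q$ is constant on $\mathcal L$. We measure its local variation by
$$\Omega(\epsilon)=\max\{|Q(X)-Q(D)|:X\in\mathcal L,\ \|X-D\|_F\le\epsilon\}.$$

A point $X\in\mathcal O$ is *regular* if $[X,E]=XE-EX\ne0$, equivalently if $\ell|_{\mathcal O}$ has nonzero differential there. The pair $(D,E)$ is *extremal* if $D$ maximizes or minimizes $\langle E,\cdot\rangle$ on $\mathcal O$. Regularity of $D$ implies nonextremality.

The earlier theorem assumes that $D$ is regular. Its $F_T$ is the projection of $\mathcal HD$ onto the tangent space of $\mathcal L$. The Hessians it leaves undecided, those with $F_T=0$, have codimension $\dim\mathcal O-1\le\binom r2-1$.

### 3.2 An exact criterion

For nonscalar $D$, define a space $\mathcal K_D$ of quadratic forms as follows.

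| Spectrum of $D$ | $\mathcal K_D$ is spanned by $\tau^2$ and | Dimension |
|---|---|---|
| At least three values | $\operatorname{tr}(X^2)$ | $2$ |
| Two values $\beta,\beta'$, both repeated | the entries of $(X-\beta\tau I)(X-\beta'\tau I)$ | $N+1$ |
| Two values, $\beta$ of multiplicity $r-1$ | the $2\times2$ minors of $X-\beta\tau I$ | $1+r^2(r^2-1)/12$ |

These forms are constant on $\mathcal O$. Hence every form in
$$\mathcal K=\mathcal K_D+\{\ell(X)\langle B,X\rangle:B\in\mathrm{Sym}\}$$
is constant on $\mathcal L$.

We call $(D,E)$ *split* in the following two cases, where $\beta$ and $\gamma\neq0$ are constants.

- **(S1)** $\mathcal O=\{\beta I+\gamma vv^\top:\|v\|=1\}$, and $\ell=\langle p,v\rangle\langle q,v\rangle$ on $\mathcal O$ for independent real vectors $p,q$.
- **(S2)** $r=4$ with multiplicities $(2,2)$, so that $\mathcal O=\{\beta I+\gamma v_+v_-\}$, where $v_\pm$ range over the unit spheres of the spaces $\Lambda_\pm$ of self-dual and anti-self-dual skew matrices. In addition, $\ell=\langle p,v_+\rangle\langle q,v_-\rangle$ on $\mathcal O$ for nonzero real $p\in\Lambda_+$ and $q\in\Lambda_-$.

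The zero sets of the two factors are the *branches* of $\mathcal L$. Both cases require $D$ to have exactly two distinct values.

**Theorem 1 (Exact identifiability).** *Fix any nonzero candidate, gradient, and Hessian.*

1. *If $(D,E)$ is nonextremal, then $Q$ is constant on $\mathcal L$ if and only if $Q\in\mathcal K$. These Hessians form a subspace of codimension $\binom N2-\dim\mathcal K_D$.*
2. *If $(D,E)$ is not split, then $Q$ is constant near $D$ in $\mathcal L$ if and only if it is constant on $\mathcal L$. If it is split, then $Q$ is constant near $D$ if and only if it is constant on each branch through $D$.*
3. *If $(D,E)$ is extremal, then $D=\bigoplus_bD_b$ along the eigenspaces of $E$, and $\mathcal L$ is the product of the fibers of the $D_b$. Call a block active if $D_b$ is nonscalar. Then $Q$ is constant on $\mathcal L$ if and only if both conditions below hold.*
   - *For each active block, $X_b\mapsto Q(D+X_b-D_b)$ agrees with a member of $\mathcal K_{D_b}$ on $\{\operatorname{tr}X_b=\operatorname{tr}D_b\}$.*
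   - *$\langle Y,\mathcal HY'\rangle=0$ for all traceless symmetric $Y,Y'$ supported on different active blocks.*

The proof shows that $\ell$ divides $Q-Q(D)$ as a function of the rotation, and that the quotient is linear in $X$ (Appendix A). The split exceptions are necessary: the square of one factor of $\ell$ is a quadratic form in $X$ that is constant on one branch but not on $\mathcal L$.

With at least three singular values and nonextremal alignment, the criterion reads
$$Q(X)=\alpha\operatorname{tr}(X^2)+\alpha'(\operatorname{tr}X)^2+\ell(X)\langle B,X\rangle . \tag{2}$$
Its codimension is $\binom N2-2\sim r^4/8$. For eight distinct singular values this is $628$, compared with $27$ for the tangent test. Equation (2) also yields one condition on the Hessian that serves all these spectra and gradients simultaneously.

**Corollary 2 (A uniform condition).** *Suppose that no eigenvalue of $\mathcal H$ has multiplicity $N-3$ or more. Then $\Omega(\epsilon)>0$ for every $\epsilon>0$, every $D$ with at least three values, and every gradient with $(D,E)$ nonextremal. The hypothesis holds if $\mathcal H$ has at least five distinct eigenvalues. For $H[Z]=ZA$ and $r\ge4$, it holds whenever $V^\top AV$ is nonscalar.*

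The tangent test admits no such uniform statement, since $G=H[C]$ gives $F_T=0$ for every $H$.

## 4 Four derivatives decide the local question

Theorem 1 does not say how slowly a nonconstant advantage can begin to change. The order of vanishing has a bound independent of the rank. Distances between forms below use the Hilbert–Schmidt norm of $\mathcal H$.

**Theorem 3 (Sharp fourth-order detection).** *Let $r\ge4$, let the $d_i$ be distinct, and let $D$ be regular. If $Q\notin\mathcal K$, there is an analytic curve in $\mathcal L$, starting at $D$ with unit velocity, along which one of the first four derivatives of $Q$ at $D$ is nonzero. There are $c,\epsilon_0>0$, depending only on $(D,E)$, such that every Hessian satisfies*
$$\Omega(\epsilon)\ge c\,\epsilon^4\operatorname{dist}(Q,\mathcal K),\qquad 0<\epsilon\le\epsilon_0. \tag{3}$$
*For every such $(D,E)$, some positive-definite Hessian has $Q\notin\mathcal K$ and $\Omega(\epsilon)=O(\epsilon^4)$.*

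The proof writes the diagonal of $X$ as a function of its off-diagonal entries. The first three orders remove every coefficient of $Q$ modulo $\mathcal K$, except for a quadratic form in the diagonal. The fourth order removes that form. Appendix B gives the details and shows that the statement fails at $r=3$.

## 5 The orientation effect grows with the rank

A nonzero variation could still be negligible for large matrices. For a bounded Hessian, the entire curvature term in (1) is $O(\eta^2r)$. We show that orientation alone reaches this order.

### 5.1 Variation at a fixed relative chord

**Theorem 4 (Variation of leading order).** *Consider a sequence of problems with $r\to\infty$ that satisfies the following conditions.*

1. *$\|D\|_{\rm op}$ and $\|\mathcal H\|_{\rm op}$ are bounded.*
2. *$\|[D,E]\|_*\ge\kappa\sqrt r\,\|E\|_F>0$ for a fixed $\kappa>0$.*
3. *The fraction $\theta_r(w)$ of ordered pairs $(i,j)$ with $|d_i-d_j|<w$ satisfies $\lim_{w\downarrow0}\limsup_r\theta_r(w)=0$.*
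4. *The variance of the $N$ eigenvalues of $\mathcal H$ is bounded away from zero.*

*Then $\Omega(\epsilon\sqrt r)=\Theta(r)$ for every fixed $\epsilon>0$.*

Conditions 2–4 are quantitative forms of regularity, distinct singular values, and anisotropy. There is no assumption on the eigenvectors of $\mathcal H$ or on $F_T$. The proof shows that a variation of $o(r)$ would make $\mathcal H$ almost commute with a large family of operators, which forces its eigenvalues to concentrate (Appendix C).

For example, take $U=V=I$, $d_i\propto r+i$, $H[Z]=Z(2I+J)$, and $G=H[C]$, where $J$ is the permutation matrix that reverses the coordinates. Then $[D,E]=\frac12[D^2,J]$ has nuclear norm $\Theta(r)$, and $\|E\|_F=\Theta(\sqrt r)$. The eigenvalues of $\mathcal H$ are $1,2,3$, in limiting proportions $\frac14,\frac12,\frac14$. All four conditions hold, although $F_T=0$ at every rank.

### 5.2 From variation to opposite preferences

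**Corollary 5 (Reversal at a crossover).** *Let the loss be quadratic with $a\,(Q(D)-Q(I))<0$, so that $\mathcal A(D,\cdot)$ changes sign at $\eta^*=-2a/(Q(D)-Q(I))$.*

1. *Let $(D,E)$ be nonextremal and not split. There are pairs $(X,\eta)$ arbitrarily close to $(D,\eta^*)$, with $X\in\mathcal L$ and $\mathcal A(X,\eta)\mathcal A(D,\eta)<0$, if and only if $Q\notin\mathcal K$.*
2. *Under the hypotheses of Theorem 4, for each $\epsilon>0$ there is $c>0$ with the following property. For all large $r$, some $X\in\mathcal L$ with $\|X-D\|_F\le\epsilon\sqrt r$ has $\mathcal A(X,\eta)\mathcal A(D,\eta)<0$ throughout an interval of steps $(\eta_1,(1+c)\eta_1)$.*

The variation bounds also apply beyond quadratics. If the Hessian is $\rho$-Lipschitz on the ball of radius $\eta\sqrt r$ about $W$, then for $X\in\mathcal L$,
$$\Big|\mathcal A(X,\eta)-\mathcal A(D,\eta)-\tfrac12\eta^2\big(Q(X)-Q(D)\big)\Big|\le\tfrac12\rho\eta^3r\,\|X-D\|_F. \tag{4}$$

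## 6 Conclusion

At a nonextremal alignment with at least three singular values, spectrum and alignment determine the polar advantage only for the curvature in (2). For distinct singular values, regular alignment, and $r\ge4$, every other curvature is visible within four derivatives. Under the hypotheses of Theorem 4, the undetermined part is of the same order as the largest possible curvature cost.

These results concern one step of the ideal polar update. The constants in Theorems 3 and 4 are not explicit, and we have not tested the hypotheses of Theorem 4 on trained networks.

## A Proof of the exact criterion

We first treat the whole fiber, then divide by the alignment constraint, and finally handle the boundary cases.

We use two elementary facts throughout. First, quadratic forms on $\mathrm{Sym}$ correspond bijectively to polynomials of degree at most two on $\{\tau=1\}$. Second, the traceless symmetric matrices are irreducible under orthogonal conjugation. Hence, for nonscalar $D$, the differences $X-D$ with $X\in\mathcal O$ span them, and $\mathcal O$ spans $\mathrm{Sym}$.

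### A.1 Forms that are constant on the fiber

**Lemma 6.** *For nonscalar $D$, the forms constant on $\mathcal O$ are exactly $\mathcal K_D$, with the dimensions in the table.*

*Proof.* After subtracting a multiple of $\tau^2$, we need the forms that vanish on $\mathcal O$.

In the third row, the linear map $X\mapsto X-\beta\tau(X)I$ is invertible, since $\operatorname{tr}D\neq\beta r$. It sends $\mathcal O$ to $\{\gamma vv^\top:\|v\|=1\}$ with $\gamma\ne0$. The forms vanishing on all $vv^\top$ are spanned by the $2\times2$ minors (the Veronese relations). They have dimension $\binom{N+1}2-\binom{r+3}4=r^2(r^2-1)/12$.

In the other rows, $r\ge3$. Under $O(r)$, the complexified space of quadratic forms on $\mathrm{Sym}$ has the standard decomposition
$$[4]\oplus[2,2]\oplus[2]^{\oplus2}\oplus[0]^{\oplus2},$$
with $[2,2]$ absent for $r=3$. The vanishing forms are a submodule, so we examine each isotypic component on $\{\tau=1\}$.

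Take $u=e_i+\mathrm ie_j$ and $w=e_k+\mathrm ie_l$ with distinct indices. The components $[4]$ and $[2,2]$ contain the highest-weight vectors
$$(u^\top Xu)^2\qquad\text{and}\qquad(u^\top Xu)(w^\top Xw)-(u^\top Xw)^2 .$$
Their values at $D$ are $(d_i-d_j)^2$ and $(d_i-d_j)(d_k-d_l)$. With the $d_i$ sorted, the pairs $(1,r-1)$ and $(2,r)$ make these values nonzero. Neither component vanishes on $\mathcal O$.

An irreducible submodule of type $[2]$ consists of the functions $\langle S,\alpha X^2+\alpha'X\rangle$, with $S$ traceless and $(\alpha,\alpha')\neq0$ fixed. It vanishes on $\mathcal O$ exactly when $\alpha D^2+\alpha'D$ is scalar. There is no such submodule in the first row and exactly one in the second. Type $[0]$ contributes only $\operatorname{tr}(X^2)-r$. This gives the table. □

### A.2 Division by the alignment constraint

In this subsection $r\ge3$ and $(D,E)$ is nonextremal, so $D$ and $E$ are nonscalar. We substitute $X=RDR^\top$ and work in the coordinate ring $\mathcal R$ of $SO_r(\mathbb C)$, extending inner products bilinearly. We use two classical facts.

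- **(F1)** The coordinate ring of the double cover $\mathrm{Spin}_r(\mathbb C)$ is a unique factorization domain whose units are constants (Fossum & Iversen, 1973; Popov, 1974; Rosenlicht, 1961).
- **(F2)** (Peter–Weyl) $\mathcal R=\bigoplus_\lambda\mathcal R_\lambda$, where $\mathcal R_\lambda$ is spanned by the matrix coefficients of the irreducible representation of highest weight $\lambda$. Under two-sided translation, these summands are irreducible and pairwise nonisomorphic.

The highest weights are the dominant integer vectors of length $k=\lfloor r/2\rfloor$. Dominance means $\lambda_1\ge\dots\ge\lambda_k\ge0$ for odd $r$, and $\lambda_1\ge\dots\ge\lambda_{k-1}\ge|\lambda_k|$ for even $r$. We omit trailing zeros. The function $\ell$ is a constant plus a nonzero element of $\mathcal R_{(2)}$.

A dominant integer vector $\xi$ defines a one-parameter subgroup $\xi(z)$ of the maximal torus. For nonzero $g\in\mathcal R$, let $\deg_\xi g$ be the highest power of $z$ in $g(R_1\xi(z)R_2)$, whose coefficients we regard as functions of $(R_1,R_2)$. These coefficients lie in a domain, so $\deg_\xi$ is additive on products. The functions of degree at most a given number form a translation-invariant subspace. Therefore (F2) gives
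$$\deg_\xi g=\max\{\langle\lambda,\xi\rangle:g\text{ has a nonzero component in }\mathcal R_\lambda\}. \tag{5}$$
In particular, $\deg_\xi\ell=2\xi_1$. For any dominant $\lambda$, some dominant $\xi=(1,\dots,1,\pm1)$ gives $\langle\lambda,\xi\rangle=\sum_i|\lambda_i|$.

Let $\Gamma$ be the group of diagonal sign matrices $\operatorname{diag}(\varepsilon_i)$ of determinant one, acting by right multiplication. Every function of $X$ is $\Gamma$-invariant. A function is *semi-invariant* if $\Gamma$ acts on it by a character.

**Lemma 7 (Factors).** *If $\ell=\phi\psi$ with nonconstant semi-invariant $\phi,\psi\in\mathcal R$, then $(D,E)$ is split. Up to order and scalars, $\phi$ and $\psi$ are the factors in (S1) or (S2).*

*Proof.* Let $\lambda$ and $\mu$ be any nonzero weights occurring in $\phi$ and $\psi$. Additivity and (5) give $\sum_i|\lambda_i+\mu_i|\le2$. Since $\lambda_1,\mu_1\ge1$, it follows that $\lambda+\mu=(2)$. Thus each factor has only one nonzero weight. By dominance, either $\lambda=\mu=(1)$, or $r=4$ and the two weights are $(1,1)$ and $(1,-1)$.

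We make two observations. The factors have the same character, since their product is invariant and characters of $\Gamma$ take values $\pm1$. Also, if $\ell$ is invariant under right multiplication by a rotation $S$, then $SDS^\top=D$. Indeed, the traceless matrix $SDS^\top-D$ is then orthogonal to every conjugate of $E$.

In the first case, each factor has the form $c+\sum_i\langle p_i,Re_i\rangle$. Its terms have characters $1,\varepsilon_1,\dots,\varepsilon_r$, which are distinct for $r\ge3$. Hence $\phi=\langle p,v\rangle$ and $\psi=\langle q,v\rangle$, with $v=Re_i$ for one common index $i$. Both factors are invariant under rotations fixing $e_i$, so $D=\beta I+\gamma e_ie_i^\top$. Their product is a real quadratic form in $v$ of rank at most two, and it takes both signs. Its linear factors are therefore independent and real up to scalars. This is (S1).

In the second case, the representations are $\Lambda_\pm$. Each has a basis consisting of $J_\pm=\frac12(e_1\wedge e_2\pm e_3\wedge e_4)$ and its analogues for the other two pairings of indices. Their characters $\varepsilon_1\varepsilon_2,\varepsilon_1\varepsilon_3,\varepsilon_1\varepsilon_4$ are distinct and nontrivial. After relabeling,
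$$\phi=\langle p,v_+\rangle,\qquad\psi=\langle q,v_-\rangle,\qquad v_\pm=RJ_\pm R^\top .$$
Both factors are invariant under rotations in the planes $12$ and $34$. Hence $d_1=d_2$ and $d_3=d_4$, that is, $D=\beta I+\gamma J_+J_-$. The product is a real bilinear form of rank one in $(v_+,v_-)$, so $p$ and $q$ are real up to scalars. This is (S2). □

**Lemma 8 (The quotient is linear).** *Let $f=Q(X)-Q(D)$. If $\ell$ divides $f$ in $\mathcal R$, then $Q\in\mathcal K$.*

*Proof.* Write $f=\ell g$. The function $f$ has degree at most four in the entries of $R$, so $\deg_\xi f\le4\xi_1$ and $\deg_\xi g\le2\xi_1$. By (5), the only possible weights of $g$ are $0$, $(1)$, $(1,\pm1)$, and $(2)$.

The function $g$ is $\Gamma$-invariant. Neither $\mathbb C^r$ nor $\Lambda^2\mathbb C^r$ has a nonzero $\Gamma$-fixed vector, and the $\Gamma$-fixed symmetric matrices are diagonal. Consequently
$$g(R)=g_0+\sum_i(Re_i)^\top B_i(Re_i),$$
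with $g_0$ constant and each $B_i$ complex, symmetric, and traceless.

For $\xi=(1)$, we have $R_1\xi(z)R_2=z\,uv^\top+O(1)$ as $z\to\infty$. As $R_1,R_2$ vary, $u$ and $v$ range independently over the nonzero points of the cone $\{v^\top v=0\}$. The coefficient of $z^4$ in $f=\ell g$ gives
$$Q(uu^\top)(v^\top Dv)^2=(u^\top Eu)(v^\top Dv)\sum_i(u^\top B_iu)\,v_i^2 .$$
The cone is irreducible, and the only quadratic forms vanishing on it are multiples of $v^\top v$. We may therefore cancel one factor $v^\top Dv$. Whenever $u^\top Eu\ne0$, the vector $(u^\top B_iu)_i$ then lies in the span of $(1,\dots,1)$ and $(d_i)_i$.

Suppose $\sum c_i=\sum c_id_i=0$. The form $u^\top(\sum c_iB_i)u$ vanishes on a dense subset of the cone. Its matrix is thus scalar and traceless, hence zero. It follows that $B_i=B'+d_iB''$ for traceless $B',B''$, and so $g=g_0+\langle B'',X\rangle$.

On $\mathcal O$, take real parts and replace $g_0$ by $g_0\tau(X)$. Then $Q-\ell\,\langle B,\cdot\rangle$ is constant on $\mathcal O$ for some $B\in\mathrm{Sym}$, and Lemma 6 applies. □

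**Lemma 9 (From a real neighborhood to a factor).** *Suppose $f=Q-Q(D)$ vanishes on $\mathcal L$ near a regular point $X_0\in\mathcal L$. Then $\ell$ and $f$ have a common nonconstant semi-invariant divisor $\phi\in\mathcal R$ that vanishes over $X_0$. On the double cover, the prime factors of $\phi$ are distinct and form one orbit under the preimage $\widetilde\Gamma$ of $\Gamma$.*

*Proof.* Write $X_0=R_0DR_0^\top$ with $R_0$ real, and lift $R_0$ to the double cover. By (F1), some prime factor $\pi$ of $\ell$ vanishes at the lift.

Use the chart $K\mapsto R_0e^K$, with $K$ complex and skew. Since $d\ell(R_0)\ne0$, the zero set of $\ell$ is locally the graph of a holomorphic function that is real on real arguments. The restriction of $f$ to this graph vanishes for real arguments, so it vanishes identically near the origin. Thus $f$ vanishes on a nonempty Euclidean-open subset of the irreducible hypersurface $\{\pi=0\}$, and $\pi$ divides $f$.

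By invariance, every $\widetilde\Gamma$-translate of $\pi$ divides both $\ell$ and $f$. Let $\phi$ be the product of these translates, each taken once up to scalars. Since units are constants, $\widetilde\Gamma$ acts on $\phi$ by a character.

The Clifford products $e_1e_2$ and $e_2e_3$ belong to $\widetilde\Gamma$ and anticommute. The nontrivial element of the covering kernel is therefore a commutator in $\widetilde\Gamma$, and it fixes $\phi$. Hence $\phi$, $\ell/\phi$, and $f/\phi$ all belong to $\mathcal R$. □

### A.3 Completion and boundary cases

*Proof of Theorem 1.* We first assume that $(D,E)$ is nonextremal.

**Dimension.** If $\ell\,\langle B,\cdot\rangle$ is constant on $\mathcal O$, it is zero there. The fiber is a connected analytic manifold on which $\ell\not\equiv0$. Thus $\langle B,\cdot\rangle$ vanishes on $\mathcal O$, and $B=0$. So $\dim\mathcal K=N+\dim\mathcal K_D$, and the codimension of $\mathcal K$ is $\binom{N+1}2-N-\dim\mathcal K_D$, as stated.

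For $r=2$, this codimension is one and $\mathcal L$ consists of two points, which some quadratic form distinguishes. Part 1 follows. The pair is of type (S1), with one point in each branch, so part 2 also holds. Now let $r\ge3$.

**Regular points near $D$.** Every neighborhood of $D$ contains a regular point of $\mathcal L$. To see this when $[D,E]=0$, diagonalize both matrices simultaneously. A rotation by $t$ in the plane $ij$ changes $\ell$ by
$$-(E_{ii}-E_{jj})(d_i-d_j)\sin^2t .$$
If these coefficients all had one weak sign, the rearrangement inequality for eigenvalues would make $D$ extremal. Hence the Hessian of $K\mapsto\ell(e^KDe^{-K})$ at zero is indefinite. Restrict it to a two-dimensional subspace on which it is indefinite. The Morse lemma then gives zeros with nonzero differential arbitrarily near the origin.

**Pairs that are not split.** Suppose $Q$ is constant near $D$ in $\mathcal L$. Apply Lemma 9 at a nearby regular point. By Lemma 7, $\ell/\phi$ is constant, so Lemma 8 gives $Q\in\mathcal K$. Conversely, every member of $\mathcal K$ is constant on $\mathcal L$. This proves parts 1 and 2 for these pairs.

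**Split pairs.** Suppose $Q$ is constant on $\mathcal L$, and take $\phi$ from Lemma 9. If $\psi=\ell/\phi$ is constant, apply Lemma 8.

Otherwise, Lemma 7 identifies $\phi$ and $\psi$. Their explicit forms give a regular real point where $\psi=0$ and $\phi\ne0$. Lemma 9 at that point gives a second divisor $\phi'$, formed from a different orbit of primes. Hence $\phi\phi'$ divides both $\ell$ and $f$. By (5), every nonconstant function has $\deg_{(1)}\ge1$, while $\deg_{(1)}\ell=2$. So $\ell$ is a scalar multiple of $\phi\phi'$, and Lemma 8 proves part 1.

Each branch is a closed connected analytic manifold: an image of $S^{r-2}$ in (S1), or of $S^1\times S^2$ in (S2). Analytic continuation on the branches through $D$ proves part 2.

**Extremal pairs.** Every $X\in\mathcal L$ is an extremizer. It is therefore critical and commutes with $E$. The rearrangement inequality fixes the spectrum of its block on each eigenspace of $E$. Conversely, rotations within these eigenspaces preserve alignment. Thus $\mathcal L$ is the stated product. It is a connected analytic manifold, so local and global constancy agree.

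Writing $X=D+\sum_b\Delta_b$ by blocks gives
$$Q(X)-Q(D)=\sum_b\big(Q(D+\Delta_b)-Q(D)\big)+2\sum_{b<b'}\langle\Delta_b,\mathcal H\Delta_{b'}\rangle .$$
Varying one block and then two shows that this vanishes identically exactly when every term does. Lemma 6 describes the first terms. In an active block, the $\Delta_b$ span the traceless symmetric matrices, which gives the second condition. □

*Proof of Corollary 2.* By (2), $Q\in\mathcal K$ implies $\operatorname{rank}(\mathcal H-\alpha\,\mathrm{Id})\le3$ for some $\alpha$. The hypothesis excludes this, so Theorem 1 applies. Five distinct eigenvalues give rank at least four for every $\alpha$.

For $H[Z]=ZA$, let $a_i$ be the eigenvalues of $V^\top AV$. The eigenvalues of $\mathcal H$ are $(a_i+a_j)/2$ for $i\le j$. Given $\alpha$, choose $a_i\ne\alpha$. For each $j\ne i$, at least one of $a_j$ and $(a_i+a_j)/2$ differs from $\alpha$. The rank is therefore at least $r\ge4$. □

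## B Proof of fourth-order detection

We expand the level set in local coordinates, prove two facts about the expansion, and then remove the coefficients of $Q$ order by order.

### B.1 Local coordinates

Let $\mathcal T$ be the space of symmetric matrices with zero diagonal that are orthogonal to $E$. Let $E_{\rm off}\ne0$ be the off-diagonal part of $E$, and set $\nu=E_{\rm off}/\|E_{\rm off}\|_F^2$. The affine space $\{\tau=1,\ \ell=0\}$ has coordinates
$$X=D+\delta+x,\qquad x=y-\langle E,\delta\rangle\nu,$$
where $y\in\mathcal T$ and $\delta$ is traceless and diagonal. Near $D$, the level set is an analytic graph $\delta=\delta(y)=O(\|y\|^2)$. We write its points as $X(y)$.

Third-order perturbation of the simple eigenvalue $d_i$ gives, on the fiber,
$$\delta_i=\omega_i(x)-\sum_{j,k\ne i}\frac{x_{ij}x_{jk}x_{ki}}{(d_i-d_j)(d_i-d_k)}+O(\|x\|^4),\qquad \omega_i(x)=\sum_{j\ne i}\frac{x_{ij}^2}{d_j-d_i}.$$
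We identify vectors with diagonal matrices. For a vector $h$, let $h[ijk]$ be its second divided difference at the nodes $d_i,d_j,d_k$, and define
$$T_h(y)=\sum_{i<j<k}h[ijk]\,y_{ij}y_{jk}y_{ki}.$$
With $\omega(\cdot,\cdot)$ denoting the symmetric bilinear form of $\omega$, we obtain
$$\langle h,\delta(y)\rangle=\langle h,\omega(y)\rangle-2T_h(y)-2\langle E,\omega(y)\rangle\langle h,\omega(y,\nu)\rangle+O(\|y\|^4). \tag{6}$$

### B.2 Relations among the leading terms

**Lemma 10.** *On $\mathcal T$, the quadrics $\omega_1,\dots,\omega_{r-1}$ are algebraically independent. They satisfy no nontrivial relation $\sum_{i<r}m_i\omega_i=0$ with linear forms $m_i$.*

*Proof.* Put $s=\binom r2$, and first regard all $s$ off-diagonal variables as free. Set $\varphi_{ij}=y_{ij}^2/(d_j-d_i)=-\varphi_{ji}$. The equations $\omega=0$ say that $\varphi$ belongs to the space $\mathcal Z$ of circulations on the complete graph, which has dimension $s-r+1$. Thus $\mathbb C[y]/(\omega)$ is free over the polynomial ring $\mathbb C[\mathcal Z]$, with the squarefree monomials in $y$ as a basis.

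For $r\ge4$ and any two edges, some triangle contains the first but not the second. The edge coordinates $\varphi_e$ are therefore nonzero and pairwise nonproportional on $\mathcal Z$. No nonempty product of distinct ones is a square in $\mathbb C(\mathcal Z)$. By Kummer theory, adjoining all their square roots gives a field of degree $2^s$. Hence $\mathbb C[y]/(\omega)$ is a domain, of dimension $s-r+1$.

The linear form $\langle E,y\rangle$ is nonzero in this domain, so imposing $\langle E,y\rangle=0$ lowers the dimension to $s-r$. The $r-1$ quadrics thus cut out a set of codimension $r-1$ in $\mathcal T_{\mathbb C}$, and they form a regular sequence. A homogeneous regular sequence is algebraically independent, and its syzygies are generated by the Koszul relations (Eisenbud, 1995, Chapters 17–18). Here those relations have quadratic coefficients. □

**Lemma 11.** *If $T_h=\sum_im_i\omega_i$ on $\mathcal T$ for linear forms $m_i$, then $h_i$ is an affine function of $d_i$.*

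*Proof.* Restrict the identity to matrices supported on any four indices. It suffices to show that two of the four numbers $h[ijk]$ vanish, since the four points $(d_i,h_i)$ are then collinear. Let $S$ be the graph on these indices whose edges are the pairs with $E_{ij}\ne0$.

**The general case.** Suppose $S$ is neither a three-edge star nor a four-cycle. Then at least two vertices each meet at least half of its edges. This is immediate for at most two edges. Three edges form a path or a triangle. With four edges, two vertices have degree at least two. With five or six edges, two vertices have degree three.

Let $l$ be such a vertex, and let $ijk$ be the opposite triangle. Call the edges at $l$ spokes. Assign to each edge of this triangle that lies in $S$ a different spoke in $S$, as follows.

- If there is one such edge, use any spoke in $S$.
- If there are two, say $ij$ and $jk$, then $lj\in S$, because $S$ is not a four-cycle. After relabeling, $li\in S$. Use $ij\mapsto li$ and $jk\mapsto lj$.
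- If there are three, use $ij\mapsto li$, $jk\mapsto lj$, and $ki\mapsto lk$.

For each edge $e$ of the triangle, choose $w_e\in\mathcal T$ with entry $1$ on $e$, supported on $e$ and its assigned spoke, if any. The three supports are disjoint, so $\omega(\sum t_ew_e)=\sum t_e^2\omega(w_e)$. The monomial $t_{ij}t_{jk}t_{ki}$ is therefore absent from $\sum m_i\omega_i$.

Any other triangle contains either an unused spoke or an edge together with its assigned spoke. So the coefficient of this monomial in $T_h(\sum t_ew_e)$ is $h[ijk]$, which must vanish. The two choices of $l$ finish this case.

**The two remaining graphs.** The variables $y_e$ with $e\notin S$ are free on $\mathcal T$. Fix such an edge $e=ij$. Take the part of the identity that is odd in $y_e$ and even in the other free variables, and divide by $y_e$. For some constants $n_p$, this gives
$$\sum_{k:\ ik,jk\in S}h[ijk]\,y_{ik}y_{jk}=\sum_{p<q}\frac{n_p-n_q}{d_q-d_p}\,y_{pq}^2 .$$
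The left side contains no free variable, so $n_p=n_q$ whenever $pq\notin S$. For both graphs, the complement of $S$ has two components, and $S$ consists of all edges between them. The right side is therefore $\mu_e\,\chi$, where $\mu_e$ is a scalar and
$$\chi=\sum_{pq\in S}c_{pq}y_{pq}^2$$
has nonzero coefficients that do not depend on $e$.

For the star with center $4$, we obtain $h[ij4]\,y_{i4}y_{j4}=\mu_{ij}\chi$ on the plane $\sum_{i\le3}E_{i4}y_{i4}=0$. The three products are nonzero and pairwise nonproportional on this plane. Hence at most one of the three numbers $h[ij4]$ is nonzero.

For the four-cycle, rescale the edge variables to $z_1,\dots,z_4$, in cyclic order, so that the constraint is $\sum z_i=0$. Write $\chi=\sum c_iz_i^2$. The two chords give
$$\alpha_1z_1z_2+\alpha_3z_3z_4=\mu\chi,\qquad \alpha_2z_2z_3+\alpha_4z_4z_1=\mu'\chi,$$
where each $\alpha_i$ is one of the divided differences times a nonzero constant.

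Evaluate these identities at the vectors $z=e_i-e_j$. If $\mu\ne0$, then $c_1=c_2=-c_3=-c_4$. If $\mu'\ne0$, then $c_2=c_3=-c_1=-c_4$. These conclusions are incompatible, so one of $\mu,\mu'$ is zero. The same evaluations show that the two coefficients $\alpha_i$ in that identity vanish. □

### B.3 The four orders and sharpness

*Proof of Theorem 3.* On $\{\tau=1,\ \ell=0\}$, write
$$f=Q-Q(D)=f_1(y)+f_2(y)+\langle h,\delta\rangle+b(y,\delta)+q(\delta),$$
where $f_1$ is linear, $b$ is bilinear, $f_2$ and $q$ are quadratic forms, and $h$ is traceless. Suppose that $f(y,\delta(y))=O(\|y\|^5)$.

The first two orders give $f_1=0$ and $f_2=-\langle h,\omega\rangle$. By (6), the third order expresses $T_h$ as $\sum m_i\omega_i$. Lemma 11 shows that $h$ is a multiple of the traceless part of $D$.

The polynomial $f_*=\operatorname{tr}(X^2)-r$ vanishes on $\mathcal L$, and its linear part is $2\langle D,\delta\rangle$. After subtracting a multiple of $f_*$, we may assume $h=0$, and then $f_2=0$. The third order now reads $b(y,\omega(y))=0$, so $b=0$ by Lemma 10. The fourth order reads $q(\omega(y))=0$, so $q=0$ by the same lemma.

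The original $f$ is therefore a multiple of $f_*$. For suitable $\alpha,\alpha'$, the form $Q-\alpha\operatorname{tr}(X^2)-\alpha'\tau^2$ vanishes on the hyperplane $\ell=0$. It is divisible by $\ell$, so $Q\in\mathcal K$.

We have shown that the linear map sending $Q$ to the fourth-order Taylor polynomial $j_Q$ of $Q(X(y))-Q(D)$ has kernel exactly $\mathcal K$. If $Q\notin\mathcal K$, some unit $y$ makes $t\mapsto j_Q(ty)$ nonzero. Then $t\mapsto X(ty)$ is the required curve.

Equivalence of norms in finite dimensions gives
$$\max_{\|y\|_F\le\epsilon/2}|j_Q(y)|\ge c_1\epsilon^4\operatorname{dist}(Q,\mathcal K),\qquad 0<\epsilon\le1.$$
The Taylor remainder is linear in $Q$ and vanishes on $\mathcal K$, so it is at most $c_2\epsilon^5\operatorname{dist}(Q,\mathcal K)$ for small $\epsilon$. Since $\|X(y)-D\|_F\le2\|y\|_F$ for small $y$, this proves (3).

For sharpness, take $Q=\operatorname{tr}(X^2)+(X_{11}-d_1\tau)^2$, and extend $H$ by the identity on the orthogonal complement of $U\,\mathrm{Sym}\,V^\top$. This Hessian is positive definite, and $f=f_*+\delta_1^2$. On $\mathcal L$, we have $f=\omega_1(y)^2+O(\|y\|^5)$, whose leading term is nonzero by Lemma 10. □

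**Failure at rank three.** Let $r=3$, let the $d_i$ be distinct, and take $E=e_1e_3^\top+e_3e_1^\top$. Then $\mathcal L$ consists of tridiagonal matrices. Conjugation by sign matrices shows that $\delta$ is an analytic function of $(y_{12}^2,y_{23}^2)$. The seven independent polynomials
$$\delta_1,\quad\delta_3,\quad y_{12}^2,\quad y_{23}^2,\quad\delta_1^2,\quad\delta_1\delta_3,\quad\delta_3^2$$
therefore have fourth-order Taylor polynomials on $\mathcal L$ in a space of dimension five. At least two independent combinations are $O(\|y\|^6)$. By Theorem 1, only the multiples of $f_*$ vanish identically near $D$.

## C Proofs of the variation and reversal bounds

We begin with a commutator inequality and then apply it to a sequence with small variation. For a matrix $Z$, write $\operatorname{ad}_ZY=[Z,Y]$ and $\mathcal J_ZY=ZY+YZ^\top$. For operators on matrix spaces, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

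### C.1 Almost commuting implies almost scalar

**Lemma 12.** *Let $r\ge3$, let $Y$ be standard Gaussian in $\mathrm{Sym}$, and let $\sigma^2$ be the variance of the eigenvalues of $\mathcal H$. Then*
$$\mathbb E\,\|[\mathcal J_Y,\mathcal H]\|_{\rm HS}^2\ge rN\sigma^2 .$$

*Proof.* The maps $\pi(Z)=[\mathcal J_Z,\cdot\,]$ represent $\mathfrak{gl}_r$ on $\operatorname{End}(\mathrm{Sym})$, and $\pi(Z)^*=\pi(Z^\top)$. By Pieri's rule, this representation is the orthogonal sum of three irreducibles, with highest weights $(k,0,\dots,0,-k)$ for $k=0,1,2$. The component $k=0$ consists of the scalar operators.

The sum of $\pi(Z)^*\pi(Z)$ over an orthonormal basis of all real matrices is the Casimir operator of $\mathfrak{gl}_r$. On component $k$, it equals $2k(k+r-1)$.

The sum over an orthonormal basis of skew matrices is the Casimir operator of $\mathfrak{so}_r$. On highest weight $\mu$, it equals $\frac12\sum_i\mu_i(\mu_i+r-2i)$. As an $SO(r)$-module, component $k$ lies in the $2k$-fold tensor power of $\mathbb C^r$. Hence $\sum|\mu_i|\le2k$, and this value is at most $k(2k+r-2)$.

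The difference of the two sums is $\mathbb E\,\pi(Y)^*\pi(Y)$, which is thus at least $kr$ on component $k$. The nonscalar part of $\mathcal H$ has squared norm $N\sigma^2$. □

### C.2 Proof of Theorem 4

The upper bound is $\Omega\le2r\|\mathcal H\|_{\rm op}$. For the lower bound, suppose that $\Omega(\epsilon\sqrt r)=o(r)$ along a subsequence.

Rescale $E$ so that $\|E\|_F=\sqrt r$, which does not change $\mathcal L$. Put $\epsilon_1=\min(\epsilon/2,\kappa/4)$, and call $X\in\mathcal L$ *near* if $\|X-D\|_F\le\epsilon_1\sqrt r$. Every near $X$ satisfies
$$\|[X,E]\|_*\ge\kappa r-2\|X-D\|_F\|E\|_F\ge\kappa r/2 .$$
All estimates below are uniform over near $X$ and over the test directions.

We use one probabilistic fact: a centered Gaussian matrix $K$ whose covariance is at most the identity has $\mathbb E\|K\|_{\rm op}^2=O(r)$. This is standard for identity covariance (Vershynin, 2018). The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.

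**Step 1: curves of uniform length.** Fix a near $X$. By duality of the operator and nuclear norms, there is a skew $K_0$ with $\|K_0\|_{\rm op}\le1$ and $\langle E,[K_0,X]\rangle=\|[X,E]\|_*$. Call a skew $K$ *tangent* if $\langle E,[K,X]\rangle=0$.

For a tangent $K$ with $\|K\|_{\rm op}\le1$, consider
$$(t,u)\mapsto r^{-1}\ell\big(e^{tK+uK_0}Xe^{-tK-uK_0}\big).$$
Its derivatives of each fixed order are $O(1)$, because $|\langle E,Z\rangle|\le r\|Z\|_{\rm op}$. At the origin, its $t$-derivative is zero and its $u$-derivative is at least $\kappa/2$.

The implicit function theorem gives a zero curve $u(t)$ on an interval $|t|\le t_0$ independent of $r$. It has $u(0)=u'(0)=0$ and bounded first three derivatives. The resulting curve $X(t)\in\mathcal L$ has its first three derivatives bounded in operator norm, and
$$\dot X(0)=[K,X],\qquad\ddot X(0)=[K,[K,X]]+u''(0)[K_0,X].$$
Shrink $t_0$ so that $\|X(t)-X\|_{\rm op}\le\epsilon_1$.

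The function $\phi(t)=r^{-1}(Q(X(t))-Q(X))$ is then uniformly $o(1)$, and its third derivative is $O(1)$. Central differences give
$$|\phi'(0)|\le o(1)/t+O(t^2),\qquad|\phi''(0)|\le o(1)/t^2+O(t).$$
Letting $r\to\infty$ and then $t\downarrow0$ shows that both derivatives are $o(1)$.

**Step 2: the first derivative.** Set $A=\mathcal HX-\mu E$, with $\mu$ chosen so that $\langle A,[K_0,X]\rangle=0$. Then $\mu=O(1)$ and $\|A\|_F=O(\sqrt r)$.

For tangent $K$, Step 1 gives $|\langle A,[K,X]\rangle|\le o(r)\|K\|_{\rm op}$. Every skew matrix of operator norm at most one is a multiple of $K_0$ plus a tangent matrix of operator norm at most two. By duality,
$$\|[X,A]\|_*=o(r). \tag{7}$$

**Step 3: the second derivative.** Since $\langle E,\ddot X(0)\rangle=0$,
$$\tfrac r2\phi''(0)=Q([K,X])+\langle A,[K,[K,X]]\rangle=\langle K,\mathcal BK\rangle,$$
where $\mathcal B$ is the self-adjoint operator on skew matrices given by
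$$\mathcal B=\operatorname{ad}_X\mathcal H\operatorname{ad}_X-\tfrac12(\operatorname{ad}_X\operatorname{ad}_A+\operatorname{ad}_A\operatorname{ad}_X).$$
Thus $|\langle K,\mathcal BK\rangle|\le o(r)\|K\|_{\rm op}^2$ on the tangent hyperplane.

Compress $\mathcal B$ to this hyperplane. Take $K$ standard Gaussian on the positive spectral subspace of the compression, and then on the negative one. Taking expectations shows that the compression has nuclear norm $o(r^2)$. It differs from $\mathcal B$ by an operator of rank at most two and norm $O(\sqrt r)$. Hence
$$\|\mathcal B\|_*=o(r^2). \tag{8}$$

**Step 4: removing $A$.** The bounded operator $\mathcal J_X$ preserves symmetric and skew matrices, and it commutes with $\operatorname{ad}_X$. Direct expansion gives
$$[\mathcal J_X,\operatorname{ad}_A]Z=[X,A]Z+Z[X,A].$$
By (7), this operator has nuclear norm at most $2r\|[X,A]\|_*=o(r^2)$.

Put $\mathcal C_X=[\mathcal J_X,\mathcal H]$. Commuting $\mathcal B$ with $\mathcal J_X$ and using (8) gives
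$$\|\operatorname{ad}_X\mathcal C_X\operatorname{ad}_X\|_*=o(r^2).$$
In an eigenbasis of $X$, the map $\operatorname{ad}_X$ multiplies entry $ij$ by $d_i-d_j$. Let $\Pi$ project $\mathrm{Sym}$ onto the entries with $|d_i-d_j|\ge w$. Then $\|\Pi\mathcal C_X\Pi\|_*\le o(r^2)/w^2$.

The remainder $\mathcal C_X-\Pi\mathcal C_X\Pi$ has bounded norm and rank at most $2\theta_r(w)r^2$. Letting $r\to\infty$ and then $w\downarrow0$ gives $\|\mathcal C_X\|_*=o(r^2)$. Since $\|\mathcal C_X\|_{\rm op}=O(1)$,
$$\|\mathcal C_X\|_{\rm HS}=o(r)\qquad\text{for every near }X. \tag{9}$$

**Step 5: varying the base point.** The operator $\mathcal C_Z=[\mathcal J_Z,\mathcal H]$ is linear in $Z\in\mathrm{Sym}$, and
$$\|\mathcal C_Z\|_{\rm HS}\le O(\sqrt r)\,\|Z\|_F. \tag{10}$$
The curves of Step 1 that start at $D$ consist of near points. They satisfy $\|X(t)-D-t[K,D]\|_F=O(t^2\sqrt r)$. By (9) and (10), $\|\mathcal C_{[K,D]}\|_{\rm HS}\le o(r)/t+O(tr)$ when $\|K\|_{\rm op}\le1$. Hence
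$$\|\mathcal C_{[K,D]}\|_{\rm HS}\le o(r)\|K\|_{\rm op}\qquad\text{for every }K\text{ tangent at }D. \tag{11}$$

Let $Y$ be standard Gaussian in $\mathrm{Sym}$. Let $Y_1$ be its projection onto the matrices that are orthogonal to $E$ and supported on entries with $|d_i-d_j|\ge w$. Dividing these entries by $d_j-d_i$ writes $Y_1=[K,D]$, where $K$ is tangent and Gaussian with covariance at most $w^{-2}\,\mathrm{Id}$. Also, $\mathbb E\|Y-Y_1\|_F^2\le\theta_r(w)r^2+1$.

Apply (11) to $Y_1$ and (10) to $Y-Y_1$. This gives
$$\mathbb E\|\mathcal C_Y\|_{\rm HS}^2\le o(r^3)/w^2+O(r)\big(\theta_r(w)r^2+1\big).$$
Letting $r\to\infty$ and then $w\downarrow0$ shows that the left side is $o(r^3)$. Lemma 12 forces $\sigma^2\to0$, which contradicts condition 4. □

### C.3 Reversals and nonquadratic losses

*Proof of Corollary 5.* Put $\zeta(X)=(Q(X)-Q(I))/(Q(D)-Q(I))$. By (1),
$$\mathcal A(X,\eta)=\eta a\big(1-\zeta(X)\,\eta/\eta^*\big).$$
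The advantages at $X$ and $D$ therefore have opposite signs exactly when $\eta^*/\eta$ lies strictly between $1$ and $\zeta(X)$.

If $Q\in\mathcal K$, then $\zeta\equiv1$ on $\mathcal L$. Otherwise, Theorem 1 gives points $X\to D$ in $\mathcal L$ with $\zeta(X)\ne1$, and $\zeta(X)\to1$ by continuity. This proves part 1.

For part 2, we have $|Q(D)-Q(I)|=O(r)$. Theorem 4 then gives an admissible $X$ with $|\zeta(X)-1|\ge c$, for a fixed $c\in(0,1)$. The reversal steps contain either $(\eta^*/(1+c),\eta^*)$ or $(\eta^*,(1+c)\eta^*)$. □

*Proof of (4).* Every $Z$ on the segment from $C$ to $UXV^\top$ has $\|Z\|_F\le\sqrt r$. Therefore
$$\|\nabla L(W-\eta Z)-G+\eta H[Z]\|_F\le\tfrac12\rho\eta^2r .$$
Integrate the gradient along the corresponding segment of endpoints, which has length $\eta\|X-D\|_F$. The term containing $G$ vanishes because $X\in\mathcal L$, and the term containing $H$ gives $\frac12\eta^2(Q(X)-Q(D))$. □
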